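# Robust variable selection in the partially varying coefficient single-index model with a vanishing fraction of clean observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle property of modal regression in the partially varying coefficient single-index model is known for one fixed error law. We allow an unknown law that changes with the sample size $n$, and we learn the loss function from the data. The errors are i.i.d. and independent of the covariates, the dimensions are fixed, the covariates are bounded and nondegenerate, and the unknown functions lie in a known Hölder ball of order $r\ge2$. Convergence rates, selection consistency and a normal approximation then hold with $n$ replaced by an effective sample size. If a fraction $\pi_n$ of the errors is bounded and the others are arbitrary, it suffices that $n\pi_n^2\to\infty$. For normal scale mixtures with scales bounded away from zero, it suffices that $nI_n\to\infty$, where $I_n$ is the Fisher information of the error, and a refinement attains the efficient covariance. Neither condition can be weakened on its class.

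*Keywords:* Variable selection; Modal regression; Oblivious outliers; Adaptive estimation; Oracle property

## 1. Introduction

The partially varying coefficient single-index model (PVCSIM) of Wong, Ip and Zhang (2008) is

$$Y=Z^T\theta(U)+g(X^T\beta)+\varepsilon. \tag{1.1}$$

Here $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and $U\in[0,1]$ are covariates, $\theta(\cdot)$ and $g(\cdot)$ are unknown functions, $\|\beta\|=1$ and $\beta_1>0$. The varying coefficient model and the partially linear single-index model are special cases. We do not centre $\varepsilon$, so $g$ is determined only up to a constant.

Feng and Xue (2013) studied variable selection in (1.1) by least squares. To resist outliers, Zhu, Lv, Yu and Deng (2015) replaced the squared loss by the modal criterion $\sum_i\phi_h(\text{residual}_i)$ of Yao, Lindsay and Li (2012), where $\phi_h$ is a normal kernel, and added the SCAD penalty of Fan and Li (2001). Their main result is that some local optimum converges at the rate $n^{-r/(2r+1)}$, is sparse, and has an asymptotically normal index. The bandwidth and the error law are fixed, and the law must satisfy $E\phi_h'(\varepsilon)=0$ and $E\phi_h''(\varepsilon)<0$ given the covariates. This leaves open how much contamination the oracle property can bear.

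Later work on single-index models has relaxed other restrictions. Cui, Guo and Zhang (2024) allow ultrahigh dimension under eight error moments. Xu, Jia, Chen and Chen (2026) exploit the shape of a fixed Gaussian-mixture error law under a Gaussian design. Efficient adaptation to a fixed law goes back to Bickel (1982); see Feng, Kao, Xu and Samworth (2024) for a recent treatment of linear regression.

The closest results on overwhelming contamination are parametric. In linear regression with a clean fraction $\pi$, d'Orsi, Novikov and Steurer (2021) showed that the Huber estimator has the optimal worst-case error, governed by $n\pi^2$. Pensia, Jog and Loh (2022) used modal estimators for samples with very unequal variances. For a location parameter, Gupta, Lee and Price (2023) attain a smoothed Fisher information. Compton and Valiant (2025) attain the two-point testing rate, up to logarithmic factors, for mixtures of symmetric log-concave laws.

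In this paper the error law $Q_n$ is unknown and may depend on $n$. We attach to every law an effective sample size $N$. Under the design and smoothness conditions C1–C3 of the Appendix, and the usual lower bound on the nonzero signals, we prove the following.

1. One procedure has the oracle property whenever $N\to\infty$. No moment, density, symmetry or unimodality is required of the errors, and the result holds for every global minimizer.
2. If $Q_n(|\varepsilon|\le b)\ge\pi_n$ for a fixed $b$, then $n\pi_n^2\to\infty$ is sufficient. This is sharp in the worst case.
3. For normal scale mixtures with scales bounded away from zero, $nI_n\to\infty$ is sufficient, and it is necessary for each such sequence of laws. A refinement has the covariance that would be efficient if $Q_n$ were known.

No logarithmic factor is lost in these conditions. To our knowledge, an efficient limit law down to the boundary $nI_n\to\infty$ is new even for the single-index model. The main device is a class of band-limited score functions. It can be learned from the raw responses, and the loss selected from it is convex in expectation over the whole parameter range.

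Our setting is narrower than that of Zhu et al. (2015) in three respects. The errors are independent of the covariates, which they assume only when choosing $h$. The radius of the Hölder ball is known. Finally, $X$ has a conditional density that is bounded above and below.

Section 2 gives the procedure and its oracle property. Section 3 evaluates $N$, proves lower bounds and treats efficiency. Section 4 contains examples and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2. Estimation and variable selection procedure

We observe $n$ independent copies of $(Y,W)$, where $W=(X,Z,U)$. The error has law $Q_n$ and is independent of $W$. True values carry the subscript $0$.

Let $\mathcal M$ be the set of functions $m(W)=Z^T\theta(U)+g(X^T\beta)$ with $\theta_j$ and $g$ in the Hölder ball of C3, $\|\beta\|=1$ and $\beta_1\ge0$. After dividing $Y$ by a known constant, we may assume that $|m|\le R$ on $\mathcal M$. Here $R$ is the absolute constant of Lemma 1.

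### 2.1. Estimation with a learned loss

Write $\langle y\rangle=(1+y^2)^{1/2}$. For a law $Q$ define

$$k(y,e)=\min\Big\{\frac{\langle y\rangle}{\langle e\rangle},\frac{\langle e\rangle}{\langle y\rangle}\Big\}^3,\qquad \omega_Q(y)=E_Qk(y,\varepsilon)+\frac{\langle y\rangle^{1/2}}n .$$

Thus $\omega_Q(y)$ measures the mass of errors of about the same magnitude as $y$. For a weight $\omega$ put

$$\|\psi\|_\omega^2=\int\{\psi(y)^2+\langle y\rangle^2\psi'(y)^2\}\,\omega(y)\,\frac{dy}{\langle y\rangle}.$$

Let $\mathcal S$ be the space of bounded functions whose Fourier transform is supported in $[-1,1]$. Define

$$\Gamma_n=\sup_{\psi\in\mathcal S,\ \|\psi\|_\infty\le1}\big\{2E\psi'(\varepsilon)-\|\psi\|^2_{\omega_{Q_n}}\big\},\qquad N=n\Gamma_n. \tag{2.1}$$

The Fisher information is the unrestricted supremum of $2E\psi'-E\psi^2$, a fact used for score estimation by Cox (1985). Definition (2.1) keeps a part of it that can be learned.

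Split the sample into four parts of nearly equal size, with averages $\mathbb P_1,\dots,\mathbb P_4$.

**Step 1.** Let $\hat\omega$ be the weight $\omega_Q$ of the empirical law of $Y$ in the first part. Let $\hat\psi$ maximize $2\mathbb P_1\psi'(Y)-\|\psi\|_{\hat\omega}^2$ over the set in (2.1). Denote the maximum by $\hat\Gamma$ and put $\hat N=n\hat\Gamma$. Set

$$\psi=\{\hat\psi-\mathbb P_2\hat\psi(Y)\}/\hat\Gamma,\qquad \rho(y)=\int_0^y\psi .$$

The function $-\rho$ takes the place of the kernel $\phi_h$.

**Step 2.** Let $(\tilde m,\tilde c)$ be any minimizer of $\mathbb P_3\rho\{Y-m(W)-c\}$ over $m\in\mathcal M$ and $|c|\le2R$. Denote the components of $\tilde m$ by $\tilde\theta,\tilde g,\tilde\beta$, and put $\tilde e=Y-\tilde m(W)-\tilde c$.

**Step 3.** As in Yu and Ruppert (2002), parametrize $\beta$ by $\beta^{(1)}=(\beta_2,\dots,\beta_p)^T$, and let $J_\beta=\partial\beta/\partial\beta^{(1)}$. Put $\tilde D=\tilde g'(X^T\tilde\beta)J_{\tilde\beta}^TX$.

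Let $\mathcal H$ consist of the functions $\nu=Z^T\vartheta(U)+\gamma(X^T\tilde\beta)$, normed by the Sobolev norm of $(\vartheta,\gamma)$ in $H^1[0,1]^q\times H^1[-1,1]$. For weights $w=(w_i)$ on the fourth part, let $\mathrm{im}(w)=\sup_{\|\nu\|_{\mathcal H}\le1}|\mathbb P_4w\nu|$. For each coordinate of $\tilde D$, let $v^\circ$ minimize

$$\mathbb P_4(w-\tilde D)^2+\frac{\hat N}{\log\hat N}\,\mathrm{im}(w)^2\quad\text{subject to }\max_i|w_i|\le\log\hat N. \tag{2.2}$$

Put $\hat v=v^\circ-\mathbb P_4v^\circ$ and $\hat F=\mathbb P_4\psi'(\tilde e)$, and update the index by

$$\check\beta^{(1)}=\tilde\beta^{(1)}+\{\hat F\,\mathbb P_4\hat v\tilde D^T\}^{-1}\,\mathbb P_4\hat v\,\psi(\tilde e). \tag{2.3}$$

**Remark 1.** The maximizer in Step 1 exists and is unique. Indeed, the constraint set is convex and compact under locally uniform convergence, and the criterion is upper semicontinuous and strictly concave. The weights (2.2) follow the balancing idea of Hirshberg and Wager (2021). They spare us any smoothness assumption on conditional means of the covariates. If a step is undefined, for instance when $\hat N\le e$, the estimators may be chosen arbitrarily.

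### 2.2. Variable selection for PVCSIM

Retain $\theta_j$ if $\|\tilde\theta_j\|>\lambda_1$, where the norm is that of $L^2[0,1]$. Retain $\beta_1$, and retain $\beta_s$ if $|\check\beta_s|>\lambda_2$. These are the components that survive the SCAD thresholding rule. Repeat Steps 2 and 3 with the other components set to zero, and call the results $\hat\theta$ and $\hat\beta$. The *oracle estimator* is obtained in the same way from the true submodel.

We write $a_n\asymp_pb_n$ when $a_n/b_n$ and $b_n/a_n$ are both $O_p(1)$.

**Theorem 1.** *Assume C1–C3, and let $Q_n$ be any sequence of laws with $N\to\infty$. Then $\hat N\asymp_pN$, and*

(a) $\|\check\beta-\beta_0\|=O_p(N^{-1/2})$;

(b) $\|\tilde\theta_j-\theta_{0j}\|=O_p(N^{-r/(2r+1)})$ *for $j=1,\dots,q$.*

*The oracle estimator has the same rates.*

**Theorem 2.** *In addition, let $\lambda_1N^{r/(2r+1)}\to\infty$ and $\lambda_2N^{1/2}\to\infty$ in probability. Suppose that, with probability tending to one, every nonzero $\|\theta_{0j}\|$ exceeds $2\lambda_1$ and every nonzero $|\beta_{0s}|$ exceeds $2\lambda_2$. Then, with probability tending to one,*

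(a) *$\hat\beta_s=0$ if and only if $\beta_{0s}=0$;*

(b) *$\hat\theta_j=0$ if and only if $\theta_{0j}=0$;*

(c) *$(\hat\beta,\hat\theta)$ equals the oracle estimator.*

**Remark 2.** For fixed true parameters, the choices $\lambda_1=\hat N^{-r/(2r+1)}\log\hat N$ and $\lambda_2=\hat N^{-1/2}\log\hat N$ meet these requirements. They use no knowledge of $Q_n$.

Let $\mathcal A$ be the support of $\beta_0$, and let $\beta_*$ be the limit of $\beta_0$ in C3. In the true submodel, put $J=J_{\beta_{*\mathcal A}}$ and $D=g_0'(X^T\beta_*)J^TX_{\mathcal A}$. Let $v$ be the residual of $D$ after $L^2$ projection on the functions $Z^T\vartheta(U)+\gamma(X^T\beta_*)$ that involve only the active coordinates of $Z$. Define

$$\Sigma=E(vv^T),\qquad V=J\Sigma^{-1}J^T,\qquad \hat\sigma^2=\frac{\mathbb P_4\psi(\tilde e)^2}{n_4\hat F^2},$$

where $n_4$ is the size of the fourth part and $\hat\sigma$ is computed from the refit. Lemma 4 shows that $\Sigma$ is invertible. Let $I_n\le\infty$ be the Fisher information of $Q_n$ for location.

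**Theorem 3.** *Under the conditions of Theorem 2 there is a sequence $s_n=O_p(1)$, determined by the first two parts of the sample, with the following properties.*

(a) *Given the first three parts, the bounded Lipschitz distance between the law of $\sqrt N(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})$ and $\mathcal N(0,s_n^2V)$ is $o_p(1)$. Moreover $N\hat\sigma^2-s_n^2=o_p(1)$.*

(b) *If $I_n=O(\Gamma_n)$, then $(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})/\hat\sigma\xrightarrow{D}\mathcal N(0,V)$.*

**Remark 3.** Some condition is needed in (b), because the class of all laws includes point masses. The residual $v$ is also orthogonal to all functions of the index. This accounts for estimating $g$; the covariance displayed in Theorem 3 of Zhu et al. (2015) has no such projection.

## 3. Effective sample size and efficiency

### 3.1. The effective sample size

Call $Q_n$ a *$\sigma_0$-mixture* if it is the law of $\sigma\zeta$, where $\zeta$ is standard normal and $\sigma\ge\sigma_0>0$ is independent of $\zeta$. The bound $\sigma_0$ is fixed but need not be known. The law of $\sigma$ is otherwise arbitrary and may change with $n$.

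**Theorem 4.** *There are constants $c,C>0$, depending only on $b$ and $\sigma_0$, such that:*

(a) *if $Q_n(|\varepsilon|\le b)\ge\pi_n$, then $N\ge cn\pi_n^2-C$;*

(b) *for every law, $N\le CnI_n$;*

(c) *for every $\sigma_0$-mixture, $N\ge cnI_n-C$.*

The next result shows that these orders cannot be improved. It applies also to procedures that know $Q_n$.

**Theorem 5.** *Assume C1 and C2, and let $I_n<\infty$.*

(a) *For every $L$ there is $c>0$ with the following property. If $m,m'\in\mathcal M$ and $nI_nE(m-m')^2\le L$, then for large $n$ the two error probabilities of any test between $m$ and $m'$ sum to at least $c$.*

(b) *If $nI_n\to\infty$, there is $c>0$ such that, for large $n$, every estimator $\bar\theta_1$ satisfies*
$$\sup_{m_0\in\mathcal M}P\{\|\bar\theta_1-\theta_{01}\|\ge c(nI_n)^{-r/(2r+1)}\}\ge c .$$

If $nI_n=O(1)$, part (a) applies to any two members of $\mathcal M$, so consistent selection is impossible. If $nI_n\to\infty$, it shows that an index coefficient of order $(nI_n)^{-1/2}$ cannot be distinguished from zero. For $\sigma_0$-mixtures, therefore, the condition $nI_n\to\infty$, both rates in Theorem 1 and the order of the signal required of $\beta$ are all optimal.

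The law $\mathcal N(0,\pi_n^{-2})$ has information $\pi_n^2$. Its density is at least $\pi_n$ times the standard normal density, so it has the form $\pi_n\mathcal N(0,1)+(1-\pi_n)Q'$. Hence Theorem 4(a) is sharp in the worst case in the same sense.

### 3.2. An efficient refinement

A second score, learned from residuals, removes the remaining constant factor. Put $\eta=1/\log\hat N$. For $k\in\mathbb Z$, let $y_k=\sinh(k\eta)$, $w_k=\eta\langle y_k\rangle$ and

$$B_k(y)=\cos^2\Big\{\frac\pi2\Big(\frac{\operatorname{arsinh}y}{\eta}-k\Big)\Big\}\,1\{|\operatorname{arsinh}y-k\eta|\le\eta\}.$$

These functions sum to one.

Work in the selected submodel and divide the sample into two halves. Split the first half into four parts and carry out Steps 1 and 2. On its fourth part, let $\hat c_k$ minimize

$$c^2\,\mathbb P_4B_k(\tilde e)-2c\,\mathbb P_4B_k'(\tilde e)\quad\text{over }|c|\le1/w_k, \tag{3.1}$$

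with $\hat c_k=0$ for an empty cell. Carry out Step 3 on the whole second half, with the score $\psi^e=\sum_k\hat c_kB_k$. Exchange the halves and average the two estimates of $\beta^{(1)}$, as in Schick (1986). Call the resulting index $\hat\beta^e$.

**Theorem 6.** *Assume C1–C3 and the threshold and signal conditions of Theorem 2. Suppose either that $Q_n$ is a fixed law with finite Fisher information, or that the $Q_n$ are $\sigma_0$-mixtures with $nI_n\to\infty$. Then*

$$\sqrt{nI_n}\,(\hat\beta^e_{\mathcal A}-\beta_{0\mathcal A})\xrightarrow{D}\mathcal N(0,V).$$

Let $f$ be the error density and $\ell=f'/f$. When $f$ and the submodel are known, the efficient score for the index is $-\ell(\varepsilon)v$, with information $I_n\Sigma$. Theorem 6 attains this value.

## 4. Examples

**Example 1 (fixed laws).** Every fixed law has $N\asymp n$, by Theorem 4(a) and the boundedness of $\Gamma_n$. The normal, $t_3$, Laplace and contaminated normal errors simulated by Zhu et al. (2015) all fall under Theorem 6.

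Their bandwidth minimizes the variance factor $E\phi_h'(\varepsilon)^2/\{E\phi_h''(\varepsilon)\}^2$. By the Cauchy–Schwarz inequality this factor is at least $1/I_n$. Equality would force $\log f$ to be an affine function of $\phi_h$, which is impossible for a continuous density. The factor in Theorem 6 is thus strictly smaller than that of every fixed bandwidth.

**Example 2 (dispersed outliers).** Let $Q_n=\pi_n\mathcal N(0,1)+(1-\pi_n)\mathcal N(0,\sigma_n^2)$, with $\pi_n\to0$ and $\sigma_n\ge1/\pi_n$. Convexity of the Fisher information gives $I_n\le2\pi_n$, and

$$I_n\ge\{f(1)-f(2)\}^2/f(1)\ge c\pi_n .$$

So the oracle property is attainable if and only if the expected number $n\pi_n$ of clean observations diverges, however slowly. The index is then estimated at the rate $(n\pi_n)^{-1/2}$. The Huber score with a fixed threshold has information of order only $\pi_n^2$ here.

**Example 3 (arbitrary outliers).** Let $Q_n=\pi_nQ_0+(1-\pi_n)Q_n'$, with $Q_0$ fixed. The law $Q_n'$ may be one-sided or discrete, and it may have modes far higher than that of the clean component. Theorems 1, 2 and 3(a) hold as soon as $n\pi_n^2\to\infty$. The procedure is the same as in Example 2.

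## 5. Conclusions

With independent errors and conditions C1–C3, the oracle property in the PVCSIM depends on the error law only through an effective sample size. We have found the exact boundary for worst-case contamination and for each sequence of $\sigma_0$-mixtures. In the second case the efficient covariance is attained all the way to that boundary.

We have not treated covariate-dependent contamination, growing dimensions, or mixtures whose scales shrink to zero. Step 2 is a nonconvex minimization for which we give no algorithmic guarantee, and no finite-sample study is reported.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line and do not depend on $n$ or $Q_n$. The conditions are as follows.

**C1.** $X$ takes values in a compact convex subset $\mathcal X$ of the unit ball, with nonempty interior. Its conditional density given $(Z,U)$ lies between $c$ and $C$ on $\mathcal X$.

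**C2.** The density of $U$ lies between $c$ and $C$ on $[0,1]$. The vector $Z$ has a known bound, and the eigenvalues of $\operatorname{Cov}(Z\mid U)$ are at least $c$.

**C3.** The $\theta_{0j}$ on $[0,1]$ and $g_0$ on $[-1,1]$ lie in a Hölder ball of known order $r\ge2$ and known radius. For integer $r$ this means that the derivative of order $r-1$ is Lipschitz. The design, $g_0$ and the active sets are fixed. The values $\theta_0$ and $\beta_0$ may vary with $n$, and $\beta_0\to\beta_*$ with $\beta_{*1}>0$. The function $g_0(x^T\beta_*)$ is not constant on $\mathcal X$.

Put $\delta_n=N^{-r/(2r+1)}$, so that $\delta_n\le N^{-2/5}$ once $N\ge1$. Expectations involving an estimated function are taken over a new observation. Since $\langle y+u\rangle\le\sqrt2\langle y\rangle\langle u\rangle$, every weight $\omega=\omega_Q$ satisfies

$$\omega(y+u)\le(\sqrt2\langle u\rangle)^3\omega(y). \tag{A.1}$$

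**Lemma 1.** *There are absolute constants $A$ and $R\le1/4$ such that the following hold for $\chi\in\mathcal S$ and $\omega=\omega_Q$.*

(a) *In each of the norms $\|\cdot\|_\infty$ and $\|\cdot\|_\omega$, we have $\|\chi'\|\le A\|\chi\|$, and $\|\chi(\cdot+t)-\chi\|\le\|\chi\|/100$ for $|t|\le4R$.*

(b) $\chi'(e)^2\le C\|\chi\|_\omega^2/\{\langle e\rangle\omega(e)\}$.

(c) $E_Q\sup_{|t|\le1}\chi(\varepsilon+t)^2\le C\|\chi\|_\omega^2$.

**Proof.** Fix a Schwartz function $K$ whose Fourier transform equals one near $[-1,1]$. Then $\chi'=K'*\chi=K*\chi'$. By (A.1), a shift by $u$ has operator norm at most $2\langle u\rangle^2$ in both norms. This gives the first bound in (a), with $A=2\int\langle u\rangle^2|K'(u)|du$. Integrating $\chi'$ gives the second, with $R=1/(1600A)$.

For (b), apply the Cauchy–Schwarz inequality to $K*\chi'$ with the weight $\langle y\rangle\omega(y)$, and use (A.1).

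For (c), note that $\langle y\rangle\asymp\langle e\rangle$ on the interval $|y-e|\le1+\langle e\rangle/2$. The Sobolev inequality on that interval gives

$$\sup_{|t|\le1}\chi(e+t)^2\le C\int\{\chi^2+\langle y\rangle^2\chi'^2\}\,k(y,e)\,\frac{dy}{\langle y\rangle}.$$

Now take expectations. $\square$

For the score $\psi$ of Step 1, put $\Psi(t)=E\psi(\varepsilon+t)$ and $H(e)=\sup_{|t|\le1}\{|\psi(e+t)|+|\psi'(e+t)|\}$.

**Lemma 2.** *If $N\to\infty$, then $\hat\Gamma\asymp_p\Gamma_n$, $\sup H\le C/\hat\Gamma$ and $EH(\varepsilon)^2=O_p(1/\Gamma_n)$. With probability tending to one,*

$$1/3\le\Psi'\le2,\qquad|\Psi''|\le C\qquad\text{on }[-4R,4R], \tag{A.2}$$

*and $\Psi$ has a zero $t_0\in[-2R,2R]$.*

**Proof.** Write $\omega=\omega_{Q_n}$. Since $|Y-\varepsilon|\le1$, the weight of the law of $Y$ is comparable to $\omega$.

*Comparison of the weights.* At a point with $\langle y\rangle=2^j$, let $\mu_j=Ek(y,Y)$. The average $\mathbb P_1k(y,Y)$ has variance at most $C\mu_j/n$. By Chebyshev's inequality, it differs from $\mu_j$ by more than $\mu_j/2+L2^{j/2}/n$ with probability at most $C2^{-j/2}/L$. These probabilities sum to $O(1/L)$. Both weights change by bounded factors between consecutive points of this kind. Hence $\sup\hat\omega/\omega$ and $\sup\omega/\hat\omega$ are $O_p(1)$.

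*The sampling error.* Define the linear functionals

$$L_\varepsilon\chi=E\chi'(\varepsilon),\qquad L_Y\chi=E\chi'(Y),\qquad\hat L\chi=\mathbb P_1\chi'(Y).$$

The dual norm of $\|\cdot\|_\omega$ is a Hilbert norm. By Lemma 1(b), the squared dual norm of $\hat L-L_Y$ therefore has expectation at most $Cn^{-1}E[1/\{\langle Y\rangle\omega(Y)\}]$. On the shell $2^j\le\langle y\rangle<2^{j+1}$, the weight $\omega$ is at least $c$ times the probability that $Y$ lies in the shell. So this expectation is at most $Cn^{-1}\sum_j2^{-j}$. Thus, uniformly in $\chi\in\mathcal S$,

$$|\hat L\chi-L_Y\chi|\le O_p(n^{-1/2})\|\chi\|_{\hat\omega}. \tag{A.3}$$

*The size of $\hat\Gamma$.* We have $L_Y=L_\varepsilon S$, where $S\chi=E\chi\{\cdot+m_0(W)\}$. By Lemma 1(a), $S$ is within $1/100$ of the identity in both norms. Hence $S$ and its inverse have norms at most $2$.

Let $\Gamma(L,\omega)$ be the supremum of $2L\chi-\|\chi\|_\omega^2$ over the set in (2.1). Replacing $\chi$ by $\chi/a$ shows that $\Gamma(L,a\omega)\ge\Gamma(L,\omega)/a$ for $a\ge1$. Replacing it by $S^{\pm1}\chi/4$ shows that $\Gamma(L_Y,\omega)$ and $\Gamma(L_\varepsilon,\omega)$ differ by a factor of at most $4$. By (A.3),

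$$\Gamma(L_Y,2\hat\omega)-O_p(1/n)\le\hat\Gamma\le\Gamma(L_Y,\hat\omega/2)+O_p(1/n).$$

Since $n\Gamma_n\to\infty$, it follows that $\hat\Gamma\asymp_p\Gamma_n$.

*Curvature.* The multiples $a\hat\psi$ with $0\le a\le1$ are feasible, so $\hat L\hat\psi\ge\|\hat\psi\|_{\hat\omega}^2$. Consequently

$$\hat\Gamma/2\le\hat L\hat\psi\le\hat\Gamma,\qquad\|\hat\psi\|_{\hat\omega}^2\le\hat\Gamma.$$

Put $\|\chi\|_\star=\max\{\|\chi\|_\infty,\|\chi\|_{\hat\omega}\hat\Gamma^{-1/2}\}$. Then $\|\hat\psi\|_\star\le1$, and the definition of $\hat\Gamma$ gives $|\hat L\chi|\le\hat\Gamma\|\chi\|_\star$ for every $\chi\in\mathcal S$.

The bound (A.3) is $o_p(\hat\Gamma)\|\chi\|_\star$. So, with probability tending to one, $L_Y\hat\psi\in[0.4\hat\Gamma,1.1\hat\Gamma]$ and

$$|L_\varepsilon\chi|=|L_YS^{-1}\chi|\le2\hat\Gamma\|\chi\|_\star\quad\text{for all }\chi\in\mathcal S.$$

For $|t|\le4R$, apply this to $\chi=\hat\psi(\cdot+t)-S\hat\psi$, which has $\|\chi\|_\star\le0.02$, and to $\chi=\hat\psi'(\cdot+t)$. This proves (A.2).

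*The envelope and the zero.* Lemma 1(a) and (c) give the bounds on $H$. For the centring constant we use that $\mathbb P_2\hat\psi(Y)$ is bounded by one and has conditional second moment $O_p(\Gamma_n)$. Finally,

$$E\Psi\{m_0(W)\}=(E-\mathbb P_2)\hat\psi(Y)/\hat\Gamma=O_p(N^{-1/2}).$$

Since $|m_0|\le R$ and $\Psi'\ge1/3$, we have $\Psi(-2R)<0<\Psi(2R)$ with probability tending to one. $\square$

Put $\tilde d=m_0-\tilde m-\tilde c-t_0$, so that $\tilde e=\varepsilon+t_0+\tilde d$.

**Lemma 3.** *Under the conditions of Theorem 1, the quantities $\|\tilde d\|_2$, $\|\tilde\theta-\theta_0\|$ and $\|\tilde\beta-\beta_0\|$ are $O_p(\delta_n)$. Moreover*

$$\tilde d=\tilde D^T(\beta_0^{(1)}-\tilde\beta^{(1)})+\nu_0+\xi,\qquad\|\xi\|_2=O_p(\delta_n^{3/2}), \tag{A.4}$$

*where $\nu_0\in\mathcal H$. The quantities $\|\nu_0\|_{\mathcal H}$, $\|\tilde d\|_\infty$ and $\sup_{\mathcal X}|(\tilde g'-g_0')(x^T\tilde\beta)|$ are $O_p(N^{-c})$.*

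**Proof.** Condition on the first two parts. Restrict to an event of arbitrarily high probability on which the bounds of Lemma 2 hold with fixed constants. For $d=m_0-m-c-t_0$, put

$$l_d=\rho(\varepsilon+t_0+d)-\rho(\varepsilon+t_0).$$

Then $El_d\ge\|d\|_2^2/6$ by (A.2), and $|l_d-l_{d'}|\le H(\varepsilon)|d-d'|$.

We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a class of functions with $L^2$ norms below $\delta$, supremum norms at most $M$ and bracketing integral $\mathcal J$, it bounds the expected supremum of the empirical process by $C\mathcal J\{1+\mathcal JM/(\delta^2\sqrt n)\}$.

Apply it to $\{\Gamma_n^{1/2}l_d:\|d\|_2\le\delta\}$. Here $M\le C\Gamma_n^{-1/2}$. The supremum-norm entropy of $\mathcal M$ at scale $u$ is $O(u^{-1/r})$, so $\mathcal J\le C\delta^{1-1/(2r)}$. For $\delta\ge\delta_n$ this gives

$$E\sup_{\|d\|_2\le\delta}|(\mathbb P_3-E)l_d|\le CN^{-1/2}\delta^{1-1/(2r)}=C\delta^2(\delta_n/\delta)^{1+1/(2r)}.$$

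The value $d=0$ is feasible, so $\mathbb P_3l_{\tilde d}\le0$. Markov's inequality, summed over the dyadic ranges of $\|\tilde d\|_2$, yields $\|\tilde d\|_2=O_p(\delta_n)$.

By C1, the law of $W$ is within constant factors of the product of the law of $(Z,U)$ and the uniform law on $\mathcal X$. Together with C2, this gives

$$E\{Z^T\vartheta(U)+\varphi(X)\}^2\ge c\Big\{\|\vartheta\|^2+\int_{\mathcal X}\varphi^2\Big\}. \tag{A.5}$$

Indeed, the variance under the product law bounds $\|\vartheta\|^2$, and the triangle inequality then bounds $\varphi$. Hence $\tilde\theta-\theta_0$ and

$$\varphi(x)=\tilde g(x^T\tilde\beta)+\tilde c+t_0-g_0(x^T\beta_0)$$

both have $L^2$ norms $O_p(\delta_n)$.

By C3 there is a ball in $\mathcal X$, of fixed radius $2a$, on which $|g_0'(x^T\beta_0)|\ge c$ for large $n$. Let $s$ be the sine of the angle between $\tilde\beta$ and $\beta_0$. Choose a unit vector $u\perp\tilde\beta$ with $u^T\beta_0=s$. On the concentric ball of radius $a$,

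$$|\varphi(x+au)-\varphi(x)|=|g_0(x^T\beta_0+as)-g_0(x^T\beta_0)|\ge cas.$$

So $s=O_p(\delta_n)$. Since $\tilde\beta_1\ge0$ and $\beta_{*1}>0$, we obtain $\|\tilde\beta-\beta_0\|=O_p(\delta_n)$.

Next we use the Gagliardo–Nirenberg inequalities on a bounded convex domain in $\mathbb R^p$. If $\varphi$ is bounded in $W^{2,\infty}$ and $\|\varphi\|_2\le\delta\le1$, then

$$\|\nabla\varphi\|_2\le C\delta^{1/2},\qquad\|\varphi\|_\infty+\|\nabla\varphi\|_\infty\le C\delta^{2/(p+4)}.$$

They apply to $\varphi$ and, with $p=1$, to $\tilde\theta-\theta_0$. Also

$$(\tilde g'-g_0')(x^T\tilde\beta)=\tilde\beta^T\nabla\varphi(x)+O(\|\tilde\beta-\beta_0\|).$$

Take $\nu_0=Z^T(\theta_0-\tilde\theta)(U)+\gamma(X^T\tilde\beta)$. Here $\gamma=g_0-\tilde g-\tilde c-t_0$ on the range of $X^T\tilde\beta$, and $\gamma$ is continued by constants outside that range. The supremum bounds above give the three $O_p(N^{-c})$ statements. Taylor's formula gives (A.4) with

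$$|\xi|\le C\|\tilde\beta-\beta_0\|\big\{|(\tilde g'-g_0')(X^T\tilde\beta)|+\|\tilde\beta-\beta_0\|\big\},$$

and the bound on $\|\nabla\varphi\|_2$ completes the proof. $\square$

Lemma 3 and the next two lemmas hold, with the same proofs, in every submodel that contains the true one. In the next two, $D$, $v$ and $\Sigma$ refer to the submodel being fitted, and $\mathbb P$ is the average over the observations used in Step 3.

**Lemma 4.** *Under the conditions of Theorem 1, $v$ is bounded and $\Sigma$ is positive definite. Moreover*

$$\mathbb P\|\hat v-v\|^2=o_p(1),\qquad\mathbb P\hat v\tilde D^T\xrightarrow{p}\Sigma,$$

*and each coordinate of $\hat v$ satisfies $\mathrm{im}(\hat v)=O_p\{(\log N/N)^{1/2}\}$.*

**Proof.** Let $\mathcal T_\beta$ be the space of square integrable functions $Z^T\vartheta(U)+\gamma(X^T\beta)$. It is closed by (A.5). Let $\Pi_\beta$ be the projection on it.

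*Boundedness.* If $G$ is bounded, the components of $\Pi_\beta G$ satisfy

$$\gamma(X^T\beta)=E\{G-Z^T\vartheta(U)\mid X^T\beta\},\qquad\vartheta(U)=E(ZZ^T\mid U)^{-1}E[Z\{G-\gamma(X^T\beta)\}\mid U].$$

By C1, $|E\{Z^T\vartheta(U)\mid X\}|\le C\|\vartheta\|$. With (A.5), the first equation bounds $\gamma$, and the second then bounds $\vartheta$. The bounds are uniform in $\beta$.

*Nonsingularity.* Suppose that $a^TD\in\mathcal T_{\beta_*}$ for some $a\ne0$. By (A.5), $g_0'(x^T\beta_*)(Ja)^Tx$ is then a function of $x^T\beta_*$. But $Ja$ is nonzero and orthogonal to $\beta_*$, and the derivative in the direction $Ja$ is $g_0'(x^T\beta_*)\|Ja\|^2$. This contradicts C3.

*Continuity of the projection.* Let $\beta_n\to\beta_*$ and $G_n\to G$ in $L^2$. By (A.5), any weak limit of $\Pi_{\beta_n}G_n$ has the form $Z^T\vartheta(U)+\varphi(X)$. The function $\varphi$ has zero distributional derivative in the directions orthogonal to $\beta_*$. As $\mathcal X$ is convex, the limit lies in $\mathcal T_{\beta_*}$.

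Conversely, every element of $\mathcal T_{\beta_*}$ is a strong limit of elements of $\mathcal T_{\beta_n}$, as one sees by approximating $\gamma$ by continuous functions. The weak limit is therefore $\Pi_{\beta_*}G$. The convergence is strong because $\|\Pi_{\beta_n}G_n\|_2^2=E(G_n\Pi_{\beta_n}G_n)$.

*The weights.* Fix a coordinate, and put $\nu_n=\Pi_{\tilde\beta}\tilde D$ and $v_n=\tilde D-\nu_n$. Lemma 3 shows that $\tilde D\to D$ uniformly in probability. Hence $\|v_n-v\|_2=o_p(1)$.

The function $v_n$ is bounded and orthogonal to $\mathcal H$, and point evaluations on $\mathcal H$ are uniformly bounded. So $\mathrm{im}(v_n)=O_p(n^{-1/2})$. Put $\kappa=\log\hat N/\hat N$, and note that $n\kappa\to\infty$ in probability because $\hat\Gamma\le2A$. Comparing $v^\circ$ with $v_n$ in (2.2) gives

$$\mathbb P(v^\circ-v_n)^2+\mathrm{im}(v^\circ)^2/\kappa\le2\mathbb P\{(v^\circ-v_n)\nu_n\}+o_p(1).$$

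Given $\epsilon>0$, approximate $\Pi_{\beta_*}D$ by a fixed smooth pair $(\vartheta,\gamma)$. This yields $\nu\in\mathcal H$ with $\|\nu\|_{\mathcal H}\le C_\epsilon$ and $\mathbb P(\nu_n-\nu)^2\le\epsilon^2$ with probability tending to one. The right side above is then at most

$$2\epsilon\{\mathbb P(v^\circ-v_n)^2\}^{1/2}+2C_\epsilon\,\mathrm{im}(v^\circ)+o_p(1).$$

Since $\kappa\to0$ and $\epsilon$ is arbitrary, both terms on the left are $o_p(1)$. Constants belong to $\mathcal H$, so $|\mathbb Pv^\circ|\le C\,\mathrm{im}(v^\circ)$, and centring preserves these conclusions. Finally $E(vD^T)=\Sigma$. $\square$

**Lemma 5.** *Assume the conditions of Theorem 1. Let Step 3 use any score $\psi$ with a Lipschitz derivative that does not depend on the observations used in that step. Put $\Psi(t)=E\psi(\varepsilon+t)$ and $F=\Psi'(t_0)$. Suppose that $F\asymp_p1$, that $E\psi(\varepsilon+t_0)^2=O_p(1/\Gamma_n)$, and that*

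$$\sup_{|t-t_0|\le\|\tilde d\|_\infty}\big\{|\Psi''(t)|+\Gamma_nE\psi'(\varepsilon+t)^2\big\}=O_p(\log^2N). \tag{A.6}$$

*Then*

$$\check\beta^{(1)}-\beta_0^{(1)}=(F\Sigma)^{-1}\,\mathbb P\,v\{\psi(\varepsilon+t_0)-\Psi(t_0)\}+o_p(N^{-1/2}). \tag{A.7}$$

**Proof.** Since $\mathbb P\hat v=0$,

$$\mathbb P\hat v\psi(\tilde e)=\mathbb P\hat v\{\psi(\tilde e)-\Psi(t_0+\tilde d)\}+\mathbb P\hat v\{\Psi(t_0+\tilde d)-\Psi(t_0)\}.$$

The weights $\hat v$ do not depend on the errors in this subsample. Given the covariates, the first term differs from $\mathbb Pv\{\psi(\varepsilon+t_0)-\Psi(t_0)\}$ by a centred vector whose variance is at most

$$O_p(N^{-1})\big\{\mathbb P\|\hat v-v\|^2+(\log N)^4\,\mathbb P\tilde d^2\big\}=o_p(N^{-1}).$$

The second term is $F\,\mathbb P\hat v\tilde d+O_p(\delta_n^2\log^3N)$. Insert (A.4). By Lemmas 3 and 4,

$$\mathbb P\hat v\nu_0=O_p\{N^{-1/2-c}(\log N)^{1/2}\},\qquad\mathbb P\hat v\xi=O_p(N^{-3/5}).$$

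The second term therefore equals $F\,\mathbb P\hat v\tilde D^T(\beta_0^{(1)}-\tilde\beta^{(1)})+o_p(N^{-1/2})$.

Finally, (A.6) bounds the bias and variance of $\hat F$ and gives $\hat F-F=O_p(\delta_n\log^2N)$. Hence $(1-F/\hat F)(\tilde\beta-\beta_0)=o_p(N^{-1/2})$. Substitution in (2.3) proves (A.7). $\square$

**Proof of Theorem 1.** Lemma 2 gives $\hat N\asymp_pN$, and Lemma 3 gives (b). By Lemma 2, the score of Step 1 meets the hypotheses of Lemma 5. The leading term of (A.7) is conditionally centred with variance $O_p(1/N)$, which gives (a). The same argument applies in the true submodel. $\square$

**Proof of Theorem 2.** By Theorem 1, the errors of $\tilde\theta_j$ and $\check\beta_s$ are $o_p(\lambda_1)$ and $o_p(\lambda_2)$. The true submodel is therefore selected with probability tending to one, which is (c). The errors of the oracle estimator have the same orders, so its active components are nonzero with probability tending to one. This gives (a) and (b). $\square$

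**Proof of Theorem 3.** By Theorem 2(c) it suffices to treat the oracle estimator. Apply (A.7) with $\Psi(t_0)=0$, and put

$$s_n^2=\frac{N\,E\psi(\varepsilon+t_0)^2}{n_4F^2}=O_p(1).$$

After multiplication by $\sqrt N$, the leading term is a sum of conditionally independent centred vectors with total covariance $s_n^2\Sigma^{-1}$. Each vector has norm at most $C\sqrt N/(n\hat\Gamma)=O_p(N^{-1/2})$. The Lindeberg theorem and the delta method give the normal approximation.

Next, $|\psi(\tilde e)^2-\psi(\varepsilon+t_0)^2|\le2H(\varepsilon)^2|\tilde d|$ and $EH(\varepsilon)^4=O_p(\Gamma_n^{-3})$. Hence

$$\Gamma_n\{\mathbb P_4\psi(\tilde e)^2-E\psi(\varepsilon+t_0)^2\}=o_p(1),$$

which completes (a).

If $I_n<\infty$, integration by parts gives $F=-E\{\psi(\varepsilon+t_0)\ell(\varepsilon)\}$. By the Cauchy–Schwarz inequality, $s_n^2\ge\Gamma_n/I_n$. Under the condition of (b), $s_n$ is thus bounded away from zero, and (b) follows from (a). $\square$

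**Proof of Theorem 4.** Write $\operatorname{sinc}y=(\sin y)/y$.

(a) Let $\chi$ be the odd primitive of the convolution of $\operatorname{sinc}^4(y/4)$ with $e^{-|y|}$. Then $\chi\in\mathcal S$ and $0<\chi'(y)\le C\langle y\rangle^{-4}$. The function $\psi(y)=\chi(y)-\chi(y/n)$ lies in $\mathcal S$ and satisfies

$$|\psi(y)|+\langle y\rangle|\psi'(y)|\le C\min\{1,(n/\langle y\rangle)^3\}.$$

Since $\int k(y,e)\langle y\rangle^{-1}dy\le C$, we obtain $\|\psi\|_{\omega_{Q_n}}^2\le C$. Also $E\psi'(\varepsilon)\ge c\pi_n-C/n$. Using $a\pi_n\psi$ in (2.1), with a small constant $a$, proves (a).

(b) By Lemma 1(c), $E\psi'=-E\psi\ell\le CI_n^{1/2}\|\psi\|_{\omega_{Q_n}}$. Hence $\Gamma_n\le CI_n$.

(c) The density has the form $f(y)=\int e^{-\tau y^2/2}d\mu(\tau)$, with $\mu$ a finite measure on $(0,\sigma_0^{-2}]$. For $j\ge0$ put

$$f_j=f(2^j),\qquad\Delta_j=f_j-f_{j+1},\qquad T_j=\frac{\Delta_j^2}{2^jf_j}.$$

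We first show that

$$I_n+E\big[\langle\varepsilon\rangle^2\{\ell'(\varepsilon)^2+\ell(\varepsilon)^4\}\big]\le C\sum_jT_j\le CI_n. \tag{A.8}$$

The second inequality is the Cauchy–Schwarz inequality on each interval $[2^j,2^{j+1}]$. For the first, since $\ell'=f''/f-\ell^2$, it suffices to bound the integral over $(0,\infty)$ of

$$\Xi=f'^2/f+\langle y\rangle^2(f''^2/f+f'^4/f^3).$$

On $[0,2]$, the boundedness of $\tau$ gives $f\asymp f_0$ and $|f'|+|f''|\le C\int\tau\,d\mu\le C\Delta_0$. So this interval contributes at most $CT_0$.

Now let $y\in[2^j,2^{j+1}]$ with $j\ge1$, and put $x=\tau4^{j-1}/2$. Then

$$|yf'(y)|+|y^2f''(y)|\le C\int(x+x^2)e^{-4x}d\mu\le C\int(e^{-x}-e^{-4x})d\mu=C\Delta_{j-1}.$$

If $f_{j+1}\ge f_{j-1}/2$, it follows that this interval contributes at most $CT_{j-1}$. Otherwise $\max(\Delta_{j-1},\Delta_j)\ge f_{j-1}/4$. Jensen's inequality for the probability measure $e^{-\tau y^2/2}d\mu/f(y)$ then gives

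$$\Xi(y)\le C4^{-j}\int(1+x)^4e^{-4x}d\mu\le C4^{-j}f_{j-1},$$

and the contribution is at most $C(T_{j-1}+T_j)$. This proves (A.8).

Call $j$ *good* if $8^jf_j\ge8^if_i$ for all $i\le j$. The index $0$ is good. If $i$ is good and $i+1$ is not, then $f_{i+1}<f_i/8$, and so

$$\sum_{j>i}T_j\le2^{-i}f_i\le CT_i.$$

Charging each run of other indices to the good index before it, we obtain $\sum_jT_j\le C\sum_{j\text{ good}}T_j$. For good $j$, the monotonicity of $f$ and the bound $f(0)\le Cf_0$ give

$$Ek(2^j,\varepsilon)\le C\sum_i2^if_i\,8^{-|i-j|}\le C2^jf_j. \tag{A.9}$$

Let $\chi(y)=y^5\operatorname{sinc}^{12}(y/12)$ and $\chi_j(y)=\chi(y/2^j)$. These functions belong to $\mathcal S$, are odd, and are nonnegative on $(0,\infty)$. Hence

$$E\chi_j'(\varepsilon)=2\int_0^\infty\chi_j|f'|\ge c\Delta_j.$$

Also $|\chi_j|+\langle y\rangle|\chi_j'|\le Cb_j$, where $b_j(y)=\min(\langle y\rangle/2^j,2^j/\langle y\rangle)^5$. These bounds satisfy

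$$\sum_jb_j\le C,\qquad\int b_j(y)\,\omega_{Q_n}(y)\frac{dy}{\langle y\rangle}\le C\omega_{Q_n}(2^j).$$

Take $\psi=\sum_{j\text{ good}}a_j\chi_j$, with $a_j=\Delta_j/(2^jf_j)\le2^{-j}$. Then $\|\psi\|_\infty\le C$ and $E\psi'\ge c\sum_{j\text{ good}}T_j$. The Cauchy–Schwarz inequality and (A.9) yield

$$\|\psi\|_{\omega_{Q_n}}^2\le C\sum_{j\text{ good}}a_j^2\,(2^jf_j+2^{j/2}/n)\le C\sum_{j\text{ good}}T_j+C/n.$$

Using a small constant multiple of $\psi$ in (2.1), and then (A.8), proves (c). $\square$

**Proof of Theorem 5.** Since $\|(\sqrt f)'\|_2^2=I_n/4$,

$$\big\|\sqrt{f(\cdot-t)}-\sqrt f\big\|_2\le|t|\,I_n^{1/2}/2. \tag{A.10}$$

In (a), the Hellinger affinity for one observation is therefore at least $1-L/(8n)$. By Le Cam's inequality, the sum of the error probabilities is at least half the squared affinity of the samples. This is at least $\frac12\{1-L/(8n)\}^{2n}$, which proves (a).

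For (b), fix $\beta$, $g$ and the other coefficients, and put $M=\lceil(nI_n)^{1/(2r+1)}\rceil$. Take a small smooth nonzero function $\varphi$ supported in $(0,1)$, and consider

$$\theta_1(u)=M^{-r}\sum_{k=0}^{M-1}z_k\,\varphi(Mu-k),\qquad z\in\{0,1\}^M.$$

These functions lie in the Hölder ball. Values of $z$ that differ in one coordinate satisfy the hypothesis of (a). As in Assouad's lemma, every estimator of $z$ thus has expected Hamming loss at least $cM$ under the uniform prior. The loss is at most $M$, so it exceeds $cM/2$ with probability at least $c/2$. Applying this to the vertex nearest to $\bar\theta_1$ proves (b). $\square$

**Proof of Theorem 6.** In both cases Theorem 4 gives $\Gamma_n\asymp I_n$ and $N\to\infty$. By Theorem 2 we may work in the true submodel.

Condition on Steps 1 and 2 in the first half. Put $\varepsilon^\circ=\varepsilon+t_0$ and $\bar d=\|\tilde d\|_\infty=O_p(N^{-c})$. For a sequence $\mathbf c=(c_k)$ with $|c_k|\le1/w_k$, define

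$$\psi_{\mathbf c}=\sum_kc_kB_k,\qquad G_{\mathbf c}^2=\sum_kc_k^2B_k,\qquad\mathcal R(\mathbf c)=\sum_kE\big[B_k(\varepsilon^\circ)\{c_k+\ell(\varepsilon)\}^2\big].$$

Integration by parts and Jensen's inequality give

$$\mathcal R(\mathbf c)=EG_{\mathbf c}^2(\varepsilon^\circ)-2E\psi_{\mathbf c}'(\varepsilon^\circ)+I_n\ \ge\ E\{\psi_{\mathbf c}(\varepsilon^\circ)+\ell(\varepsilon)\}^2. \tag{A.11}$$

Put $a(\mathbf c)^2=\mathcal R(\mathbf c)+I_n$, so that $EG_{\mathbf c}^2(\varepsilon^\circ)\le2a(\mathbf c)^2$.

*Approximation.* We claim that $\inf_{\mathbf c}\mathcal R(\mathbf c)=o_p(I_n)$. For a fixed law, approximate $\ell$ in $L^2(Q_n)$ by a compactly supported Lipschitz function $\bar\ell$, and take $c_k=-\bar\ell(y_k-t_0)$. This choice is feasible for small $\eta$.

For a $\sigma_0$-mixture, let $u_k$ be the point of the support of $B_k$ nearest to $t_0$. Let $c_k$ be $-\ell(u_k-t_0)$, truncated at $\pm1/w_k$. The density $f(\cdot-t_0)$ decreases away from $t_0$. So for $y$ in that support,

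$$\{\ell(y-t_0)-\ell(u_k-t_0)\}^2f(y-t_0)\le Cw_k\int_{\operatorname{supp}B_k}(\ell'^2f)(u-t_0)\,du.$$

The supports have lengths $O(w_k)$ and bounded overlap. Truncation adds at most $CE[\ell^21\{|\ell|>c/(\eta\langle\varepsilon\rangle)\}]$. By (A.8),

$$\mathcal R(\mathbf c)\le C\eta^2E[\langle\varepsilon\rangle^2(\ell'^2+\ell^4)]\le C\eta^2I_n.$$

*The effect of $\tilde d$.* We have $G_{\mathbf c}\le1/\eta$ and $B_k'^2\le CB_k/w_k^2$, and hence $|\psi_{\mathbf c}'|\le CG_{\mathbf c}/\eta$. By (A.10), a shift of $\varepsilon^\circ$ by $t$ changes the $L^2$ norm of $G_{\mathbf c}$ by at most $|t|I_n^{1/2}/\eta$. On the event $\bar d\le\eta$, and for $|t|\le\bar d$, it follows that

$$E\psi_{\mathbf c}'(\varepsilon^\circ+t)^2\le C\frac{a(\mathbf c)^2}{\eta^2},\qquad|E\psi_{\mathbf c}''(\varepsilon^\circ+t)|=|E\psi_{\mathbf c}'(\varepsilon^\circ+t)\ell(\varepsilon)|\le C\frac{a(\mathbf c)^2}{\eta}. \tag{A.12}$$

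Replacing $\varepsilon^\circ$ by $\tilde e$ therefore changes $E(G_{\mathbf c}^2-2\psi_{\mathbf c}')$ by at most $C(\bar d/\eta)\,a(\mathbf c)^2=o_p(1)\,a(\mathbf c)^2$.

*The sampling error.* With all functions evaluated at $\tilde e$, and cells of probability zero omitted,

$$E\sum_k\frac{\{(\mathbb P_4-E)B_k'\}^2+w_k^{-2}\{(\mathbb P_4-E)B_k\}^2}{EB_k}\le\frac Cn\sum_kw_k^{-2}\le\frac C{n\eta^3}.$$

The Cauchy–Schwarz inequality and the bound $|c_k|\le1/w_k$ now give, uniformly in $\mathbf c$,

$$|(\mathbb P_4-E)(G_{\mathbf c}^2-2\psi_{\mathbf c}')|\le O_p\{(n\eta^3)^{-1/2}\}\,a(\mathbf c)=o_p(1)\,a(\mathbf c)^2.$$

The last step uses $nI_n\eta^3\to\infty$.

*Conclusion.* The sum over $k$ of the criteria (3.1) thus equals $\mathcal R(\mathbf c)-I_n+o_p(1)\{\mathcal R(\mathbf c)+I_n\}$, uniformly in $\mathbf c$. Its minimizer has $\mathcal R(\hat{\mathbf c})=o_p(I_n)$. By (A.11),

$$E\{\psi^e(\varepsilon^\circ)+\ell(\varepsilon)\}^2=o_p(I_n). \tag{A.13}$$

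The update (2.3) is unchanged when the score is rescaled. By (A.12) and (A.13), the score $\psi^e/I_n$ satisfies the hypotheses of Lemma 5 with $F=1+o_p(1)$. By (A.13), it may be replaced in (A.7) by $-\ell(\varepsilon)/I_n$ at a cost of $o_p(N^{-1/2})$. Averaging over the two halves gives, for the active coordinates,

$$\hat\beta^{e(1)}-\beta_0^{(1)}=-\frac{\Sigma^{-1}}{nI_n}\sum_{i=1}^nv_i\,\ell(\varepsilon_i)+o_p\{(nI_n)^{-1/2}\}.$$

For a fixed law the ordinary central limit theorem applies. For $\sigma_0$-mixtures, (A.8) gives $E\ell^4/(nI_n^2)\le C/(nI_n)\to0$. Since $v$ is bounded, this is Lyapunov's condition. The delta method completes the proof. $\square$
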